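# Expectile Reversals: The Limits of Ordering $n$-step Expectile Values

Claude

*Autonomous unpublished manuscript*

## Summary

Endpoint Replay (Panahi et al., 2026) learns upper expectiles of $n$-step returns, so the values it targets depend on $n$. Its authors prove that replacing $n$ by a multiple of $n$ never raises these values. We determine how far that ordering can be improved, for the tabular values of a fixed policy in finite MDPs with rewards in $[0,1]$ and an expectile level $\tau\in(1/2,1)$. We find exactly which comparisons always hold, how badly the others fail, and how many can fail in one MDP.

## Contributions

1. We show that the $n$-step value at level $\tau$ dominates the $m$-step value at level $\tau'\in(1/2,1)$ in every MDP if and only if
$$\operatorname{logit}\tau\ \ge\ \Big(1+2\Big\lceil \tfrac{n-\gcd(n,m)}{m}\Big\rceil\Big)\operatorname{logit}\tau'.$$
At equal levels, we find the largest violation up to absolute constants.

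   **Context:** Panahi et al. (2026, Theorem 2) prove sufficiency when $\tau=\tau'$ and $n$ divides $m$.

2. We show that every profile in $[0,1]^N$ that respects divisibility is approximately the sequence of normalized values of a deterministic two-action MDP. For fixed $\tau$ and accuracy, polynomially many states and an effective horizon $H=O(N\log N)$ suffice.

   **Context:** Panahi et al. ask how to choose $n$ for greedification. In our examples, the good choices form any prescribed nonempty finite set closed under taking divisors.

3. For fixed $\tau$ and $\delta\in(0,1)$, we prove that the normalized values can rise by $\delta$ as many as $\Theta(H/\log H)$ times, and no more, as $H\to\infty$. Hence the horizon $N\log N$ has optimal order.

   **Context:** Truncating the return gives only $O(H)$. The logarithm comes from a variation inequality for nested expectiles that we believe is new.

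## Abstract

Longer $n$-step targets are often read as making upper-expectile values more conservative. This is known when one length divides the other. We show that nothing more holds across all discounts: for finite MDPs with rewards in $[0,1]$ and a fixed level $\tau\in(1/2,1)$, every finite sequence in $[0,1]$ that respects divisibility is a limit of normalized $n$-step values. A given discount does impose further structure. For fixed $\delta\in(0,1)$ and sufficiently large $H=1/(1-\gamma)$, the largest number of disjoint rises of size $\delta$ is, up to absolute constants,
$$\log\frac1{4\tau(1-\tau)}\cdot\log\frac1\delta\cdot\frac{H}{\log H}.$$
We also give the exact ordering across lengths and upper levels, and show that geometric jump lengths restore monotonicity.

## 1 Introduction

Multi-step targets are a standard way to speed up value learning. In Endpoint Replay they also save memory: a trajectory is stored as a chain of $n$-step transitions, and an expectile loss offsets the poor actions of older policies (Panahi et al., 2026). The compression rate $n$ then changes the fixed point. Panahi et al. prove $V^{(n)}\ge V^{(an)}$ for positive integers $a$, and informally describe larger $n$ as giving smaller values.

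Several lines of work study related operators. Expectiles (Newey & Powell, 1987) appear in one-step offline and robust learning (Kostrikov et al., 2022; Clavier et al., 2024). Ghanem & Ghogho (2026) analyze $n$-step expectile Q-learning. They obtain monotonicity in $\tau$ and bias bounds, but no ordering of upper-expectile fixed points across $n$. In risk theory, nested risk measures (Ruszczyński, 2010) and the time consistency of expectiles (Bellini et al., 2018) are well studied. Iancu et al. (2015) characterize when a static risk measure and a fully nested one dominate each other. Such comparisons involve one time grid that refines another. Most pairs of step lengths give grids that cross.

In this paper, we analyze crossing grids. We call an increase of the value with $n$ a *reversal*. Two random actions already produce one. Repeating them yields a statistical test for whether $n$ divides a chosen number, and an error-correcting code lets one MDP offer many such tests. We then prove that, at long horizons, no MDP has more than a constant multiple of the reversals obtained this way.

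## 2 Problem Formulation

We consider a finite MDP with finitely supported rewards in $[0,1]$, a discount $\gamma\in(0,1)$, a stationary policy $\pi$ and a start state $s_0$. "Every MDP" includes every choice of $\pi$ and $s_0$. The effective horizon is $H\doteq1/(1-\gamma)$.

The expectile $e_\tau(X)$ is the number $u$ minimizing $\mathbb E[\ell_\tau(X-u)]$, where $\ell_\tau(x)\doteq|\tau-\mathbb I(x<0)|x^2$. Throughout, $\tau\in(1/2,1)$, logarithms are natural, and
$$\theta\doteq2\tau-1,\qquad \kappa\doteq\frac{\tau}{1-\tau},\qquad I\doteq\log\frac1{4\tau(1-\tau)}.$$
The $n$-step expectile values are the unique solution (Panahi et al., 2026, Theorem 1) of
$$V^{(n)}(s)=e_\tau\big(G^{(n)}_s(V^{(n)})\big),\qquad G_s^{(n)}(V)\doteq\sum_{k=0}^{n-1}\gamma^kR_{k+1}+\gamma^nV(S_n),$$
where the trajectory follows $\pi$ from $S_0=s$. The action-values $Q^{(n)}$ also condition on the first action, and bootstrap from $Q^{(n)}(S_n,A_n)$.

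We study the normalized values $v^{(n)}\doteq(1-\gamma)V^{(n)}(s_0)\in[0,1]$, writing $v^{(n)}_\tau$ when the level varies. Which sequences $v^{(1)},v^{(2)},\dots$ are possible?

## 3 Expectile Reversals

We begin with a small example, then give the general results, and finally describe a repair.

### 3.1 The misaligned bootstrap issue

Take $\tau=0.7$ and a policy that picks action 1 with probability $0.3$ at each step. From the fourth step on, the agent receives reward 1 if its third and fourth actions were both 1. All other rewards are 0.

With $n=3$, a bootstrap separates these two actions. The expectile reweights each of them to probability $1/2$, so $v^{(3)}=\gamma^3/4$. With $n=2$, both actions fall inside one target and are reweighted once, so $v^{(2)}=3\gamma^3/16$. The longer target is more optimistic because of where it bootstraps.

### 3.2 How far the ordering can be extended

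**The exact ordering:** In **Theorem 1, Appendix A.2**, we show that $v^{(n)}_\tau\ge v^{(m)}_{\tau'}$ in every MDP exactly when $\kappa\ge(\kappa')^{1+2d}$. Here $\kappa'=\tau'/(1-\tau')>1$ and $d=\lceil(n-\gcd(n,m))/m\rceil$. At equal levels, this says that $n$ divides $m$. For example, $n=10$ dominates $m=11$ at level $0.7$ only if $\tau\ge343/370\approx0.927$.

**The size of one reversal:** When $n\nmid m$, **Theorem 2, Appendix A.2** shows that the worst case of $v^{(m)}-v^{(n)}$ has order
$$\gamma^m\min\Big\{1,\ \frac{\theta}{\sqrt{1-\gamma^m}}\Big\},$$
uniformly in all parameters. This expression does not involve $n$, so taking $n$ close to $m$ does not help.

**Every ordered profile occurs:** Call $\varphi:\{1,\dots,N\}\to[0,1]$ *admissible* if $\varphi(n)\ge\varphi(m)$ whenever $n\mid m$. In **Theorem 3, Appendix A.3**, we realize every admissible profile within $2\varepsilon$, provided $N\ge N_0(\tau,\varepsilon)$ and $H\ge4N\log N/(\varepsilon I)$. Shorter profiles can be padded with zeros. Thus, over all discounts, the closure of the set of value profiles is exactly the set of admissible profiles.

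**The number of reversals:** Let $\mathrm{Rev}_\delta$ be the largest $J$ for which some MDP has lengths
$$n_1<m_1\le n_2<m_2\le\dots\le n_J<m_J\qquad\text{with}\qquad v^{(m_i)}\ge v^{(n_i)}+\delta\ \text{ for all } i.$$
Our main result, **Theorem 4, Appendix A.4**, is that $\mathrm{Rev}_\delta$ has order $I\log(1/\delta)H/\log H$ for $H\ge H_0(\tau,\delta)$.

The construction explains the logarithm. An expectile reweights each $n$-step segment, and this reweighting can transmit on the order of $I$ nats. Naming one of $N$ lengths therefore takes about $(\log N)/I$ segments of length $N$. The upper bound shows that no MDP avoids this cost.

### 3.3 Geometric jumps: restoring monotonicity

Suppose that each step ends the current jump independently with probability $1/x$. The stored transitions still form a chain, at an average rate of one per $x$ steps. In **Proposition 1, Appendix A.5**, we show that the resulting values are nonincreasing in $x$. The geometric weights are those of TD($\lambda$) (Sutton, 1988), but here the length is sampled inside the expectile.

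## 4 The impact of reversals in control

Reversals also affect the policy obtained by greedifying once on $Q^{(n)}$. Take any nonempty finite set $\mathcal D$ closed under taking divisors. For a sufficiently long horizon, **Corollary 2, Appendix A.5** gives a deterministic MDP in which this policy is optimal from the start state for $n\in\mathcal D$, and earns almost nothing for every other $n$.

For example, the good lengths can be exactly $1,2,5,10$. Within $(N/2,N]$ they can be any subset, so success at one length in that range implies nothing about the others.

## 5 Conclusion

Divisibility is the only constraint on normalized $n$-step expectile values that holds across all discounts. At a fixed level and long horizon, the worst-case number of large reversals is $\Theta(H/\log H)$.

These are worst-case statements about exact fixed points. Our constants are large, and we make no claim about how often reversals occur with neural networks on benchmark tasks. The leading constant of $\mathrm{Rev}_\delta$ remains open.

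#### Broader Impact Statement

This work is theoretical. It cautions against treating the compression rate of a replay buffer as a reliable control on optimism.

# Supplementary Materials

## A Theory for expectiles on crossing grids

Step $t$ is the transition from time $t-1$ to time $t$. Let $P$ be the law of the trajectory, and let $\mathcal F_t$ be generated by its first $t$ steps. We discard histories of probability zero. Write $\mathbb E_t$ and $\mathsf e_t$ for the conditional mean and conditional $\tau$-expectile given $\mathcal F_t$, and $\|\cdot\|$ for the $L^2(P)$ norm. Set
$$c\doteq\theta/\sqrt{1-\theta^2},\qquad\text{so that}\qquad 1+c^2=\frac{(1+\kappa)^2}{4\kappa}=\exp(I).$$

We use the following standard properties (Delbaen, 2013; Bellini et al., 2014).

1. **[First-order condition]** $\mathbb E_t\psi(X-\mathsf e_tX)=0$, where $\psi(x)\doteq\ell_\tau'(x)=x+\theta|x|$.
2. **[Equivariance]** The map $\mathsf e_t$ is monotone and positively homogeneous, and commutes with adding $\mathcal F_t$-measurable variables.
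3. **[Dual form]** $\mathsf e_tX=\max_w\mathbb E_t[wX]$, over positive $w$ with $\mathbb E_tw=1$ whose values on each atom of $\mathcal F_t$ are within a factor $\kappa$ of each other. A maximizer is proportional to $\kappa$ on $\{X>\mathsf e_tX\}$ and to 1 elsewhere.
4. **[Second moment]** Every such $w$ has $\mathbb E_tw^2\le1+c^2$. Indeed, if $l$ is its minimum on an atom, then $(w-l)(\kappa l-w)\ge0$ gives $\mathbb E_tw^2\le(1+\kappa)l-\kappa l^2\le(1+\kappa)^2/(4\kappa)$.

### A.1 Nested expectiles and coin MDPs

**Definition 1.** The *$n$-blocks* are the sets of steps $(kn,(k+1)n]$, $k\ge0$. For $\mathcal F_T$-measurable $Y$, let
$$\mathcal E_n(Y)\doteq\mathsf e_0\,\mathsf e_n\,\mathsf e_{2n}\cdots\mathsf e_{Kn}Y\qquad\text{for any }K\text{ with }Kn\ge T.$$
Let $\nu$ be a law with positive density $L_t$ relative to $P$ on each $\mathcal F_t$. Its *range* on $(t,t']$ is the largest ratio of two values of $L_{t'}$ on one atom of $\mathcal F_t$. Let $\mathcal N_n$ be the set of laws with range at most $\kappa$ on every $n$-block.

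This is the bounded-range condition used in differential privacy (Durfee & Rogers, 2019).

**Lemma 1.**

- (a) $\mathcal E_n(Y)=\max_{\nu\in\mathcal N_n}\mathbb E_\nu Y$.
- (b) The range on a subinterval is at most the range on the whole interval.
- (c) For $Y_T\doteq(1-\gamma)\sum_{t<T}\gamma^tR_{t+1}$, we have $0\le v^{(n)}-\mathcal E_n(Y_T)\le\gamma^T$.

*Proof.* For (a), apply the dual form to each block, working backward. For (b), moving the right endpoint earlier averages the density, and moving the left endpoint later shrinks the atoms. For (c), iterating the Bellman equation gives
$$v^{(n)}=\mathcal E_n\big(Y_{Kn}+\gamma^{Kn}(1-\gamma)V^{(n)}(S_{Kn})\big).$$
When $Kn\ge T$, the argument lies in $[Y_T,Y_T+\gamma^T]$. ∎

Our examples are *coin MDPs*. The policy's actions $\omega_1,\omega_2,\dots\in\{0,1\}$ are independent coins. The state records the time and the coins, until it is absorbed at time $T+1$. Given $f(\omega_1,\dots,\omega_{T+1})\in[0,1]$, the reward is 0 on the first $T$ steps and $f$ on every later step. This MDP is deterministic, and
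$$v^{(n)}=\gamma^T\mathcal E_n(f)\qquad\text{for all }n.\tag{1}$$
Unless stated otherwise, $P(\omega_t=1)=1-\tau$.

For $j\ge0$, say that *trial $j$ for $m$* succeeds if the coins at the four steps
$$(4j+1)m,\quad(4j+1)m+1,\quad(4j+3)m,\quad(4j+3)m+1$$
all equal 1. These steps lie in $(4jm,4(j+1)m]$, one in each $m$-block. Set
$$p_1\doteq\frac1{16},\qquad p_0\doteq\frac{1-\tau}{4(3-2\tau)},\qquad\text{so that}\qquad p_1-p_0=\frac{\theta}{16(2-\theta)}\ge\frac\theta{32}.$$

**Lemma 2 (Divisibility Test).**

- (a) Making a fixed set of coins fair, with at most one in each $n$-block, gives a law in $\mathcal N_n$.
- (b) If $n\nmid m$ and $\nu\in\mathcal N_n$, then trial $j$ for $m$ succeeds with $\nu$-probability at most $p_0$, conditionally on $\mathcal F_{4jm}$.

*Proof.* A fair coin has density $1/(2(1-\tau))$ at 1 and $1/(2\tau)$ at 0. Their ratio is $\kappa$, which proves (a).

For (b), consider an event of $P$-probability $p$ determined by consecutive coins in one $n$-block. By Lemma 1(b), its $\nu$-probability given the earlier coins is at most $\kappa p/(\kappa p+1-p)$. This bound is $1/2$ for one coin to equal 1, and $4p_0$ for two coins to equal 1.

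The numbers $(4j+1)m$ and $(4j+3)m$ have greatest common divisor $m$, so $n$ fails to divide one of them. The corresponding pair of coins lies in one $n$-block. Multiplying the conditional bounds gives $4p_0\cdot\frac12\cdot\frac12=p_0$. ∎

### A.2 Ordered relationship between two lengths

**Theorem 1.** Fix $\gamma\in(0,1)$, lengths $n,m\ge1$, and levels $\tau,\tau'\in(1/2,1)$ with odds $\kappa,\kappa'$. Let $d\doteq\lceil(n-\gcd(n,m))/m\rceil$. Then $v^{(n)}_\tau\ge v^{(m)}_{\tau'}$ in every MDP if and only if $\kappa\ge(\kappa')^{1+2d}$. When the condition fails, a coin MDP is a counterexample.

*Proof.* The distance from $kn$ to the next larger multiple of $m$ is at least $\gcd(n,m)$, with equality for some $k\ge0$ by Bézout's identity. Hence $d$ is the largest number of multiples of $m$ strictly between $kn$ and $(k+1)n$.

**Step 1: Sufficiency.** Let $\nu$ have range at most $\kappa'$ on every $m$-block. The multiples of $m$ cut an $n$-block into at most $d+1$ pieces, and its conditional density factors accordingly.

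Given the history before the block, the first factor varies by a ratio of at most $\kappa'$, by Lemma 1(b). Each later factor has conditional mean 1 and range at most $\kappa'$, so it lies in $[1/\kappa',\kappa']$. The range on the $n$-block is therefore at most $(\kappa')^{1+2d}\le\kappa$. Apply Lemma 1(a) and (c), and let $T\to\infty$.

**Step 2: Necessity.** Choose $x$ with $\kappa<x<(\kappa')^{1+2d}$. Take an $n$-block with $d+1$ pieces, and select one coin from each piece. Call them $\zeta_0,\dots,\zeta_d$ in time order. Let $\zeta_0$ be fair, and let the others equal 1 with probability $p$. Set
$$Z\doteq\big(\zeta_0-x(1-\zeta_0)\big)\zeta_1\cdots\zeta_d.$$
All these coins lie in one $n$-block, so the nested $n$-step value of $Z$ is $e_\tau(Z)$. It is negative, because $\kappa\,\mathbb EZ_+-\mathbb EZ_-=(\kappa-x)p^d/2<0$.

The coins lie in different $m$-blocks. For $i\ge1$, we have $e_{\tau'}(\zeta_i)=g_+$ and $e_{\tau'}(-\zeta_i)=-g_-$, where
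$$g_+=\frac{\kappa'p}{\kappa'p+1-p},\qquad g_-=\frac{p}{p+\kappa'(1-p)}.$$
The nested $m$-step value thus has the sign of $\kappa'g_+^d-xg_-^d$. Since $g_+/g_-\to(\kappa')^2$ as $p\to0$, it is positive for small $p$. Map $Z$ into $[0,1]$ by an increasing affine function and use (1). ∎

**Theorem 2.** Let $n\nmid m$, $\beta\doteq\gamma^m$ and $\Delta\doteq\beta\min\{1,\theta/\sqrt{1-\beta}\}$. For an absolute constant $c_0>0$,
$$c_0\Delta\ \le\ \sup_{\text{MDPs}}\big(v^{(m)}-v^{(n)}\big)\ \le\ \sqrt2\,\Delta.$$

*Proof.* **Step 1: Upper bound.** Let $\nu\in\mathcal N_m$ attain $\mathcal E_m(Y_T)$. Let $\nu'$ follow $\nu$ for $m$ steps and $P$ afterward. All values of its density are within a factor $\kappa$, so $\nu'\in\mathcal N_n$.

By Jensen's inequality and Property 4, each later $m$-block adds at most $I$ to $\mathrm{KL}(\nu\|\nu')$. By Pinsker's inequality, the total variation distance on $\mathcal F_{(k+1)m}$ is at most $\sqrt{kI/2}$. The block $(km,(k+1)m]$ contributes an amount in $[0,(1-\beta)\beta^k]$ to $Y_T$. Letting $T\to\infty$ and using concavity,
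$$v^{(m)}-v^{(n)}\le\sum_{k\ge1}(1-\beta)\beta^k\min\{1,\sqrt{kI/2}\}\le\beta\min\Big\{1,\sqrt{\tfrac{I}{2(1-\beta)}}\Big\}.$$
If $\theta^2\le1/2$, then $I\le2\theta^2$ and this is at most $\Delta$. Otherwise $\beta\le\sqrt2\Delta$.

**Step 2: Lower bound.** If $\beta\le1/2$, take $f=\omega_m\omega_{m+1}$. The proof of Lemma 2 gives $\mathcal E_m(f)\ge4p_1$ and $\mathcal E_n(f)\le4p_0$. By (1), the gap is at least $\beta\theta/8\ge\Delta/12$.

If $\beta>1/2$, let $K\doteq\lfloor1/(1-\beta)\rfloor$, and let $S$ count the successes in trials $0,\dots,K-1$ for $m$. Let $h(S)$ be $\frac12+\frac{S-Kp_1}{6\sqrt K}$ clipped to $[0,1]$, and let $F(q)\doteq\mathbb Eh(\mathrm{Bin}(K,q))$. Lemma 2 and stochastic domination give
$$\mathcal E_m(h(S))\ge F(p_1),\qquad \mathcal E_n(h(S))\le F(p_0).$$

Take $q\in[p_0,p_1]$ with $p_1-q\le1/\sqrt K$, and $S'\sim\mathrm{Bin}(K-1,q)$. By Chebyshev's inequality, $|S'-\mathbb ES'|\le\sqrt K$ with probability at least $3/4$. On this event, both $S'$ and $S'+1$ are within $3\sqrt K$ of $Kp_1$. Hence
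$$F'(q)=K\,\mathbb E[h(S'+1)-h(S')]\ge\sqrt K/8,$$
and so $F(p_1)-F(p_0)\ge\frac18\min\{1,\theta\sqrt K/32\}$. Finally, $K\ge1/(2(1-\beta))$, and the discount factor in (1) is at least $\beta^{4K}\ge4^{-4}$. ∎

### A.3 Realizing every admissible profile

We use Shannon's coding theorem (Cover & Thomas, 2006, Theorem 7.7.1). For a finite memoryless channel and a rate $r$ below its capacity, there are codes of length $K$ with at least $\exp(rK)$ messages whose maximal error probability tends to 0 as $K\to\infty$.

**Theorem 3.** Fix $\tau\in(1/2,1)$ and $\varepsilon\in(0,1)$. For each $N\ge N_0(\tau,\varepsilon)$ there is $T\le4N\log N/I$ with the following property. For every admissible $\varphi$ on $\{1,\dots,N\}$, extended by zero, some deterministic two-action MDP satisfies
$$|\gamma^{-T}v^{(n)}-\varphi(n)|\le\varepsilon\qquad\text{for all }n\ge1\text{ and }\gamma\in(0,1).$$
It has at most $N^{C(\tau)}$ states. In particular, $|v^{(n)}-\varphi(n)|\le2\varepsilon$ whenever $H\ge4N\log N/(\varepsilon I)$.

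*Proof.* Assume $\varphi\not\equiv0$, since that case is trivial.

**Step 1: Naming a length.** Consider the channel that takes $i\in\{1,\dots,B\}$ and outputs $B$ independent coins. Coin $i$ is fair, and the others equal 1 with probability $1-\tau$. Let $\nu_i$ be its output law and $\bar\nu$ the average of these laws.

Direct computation gives $\mathrm{KL}(\nu_i\|P)=I/2$. Under $P$, the densities of the $\nu_i$ are independent, with mean 1 and variance $c^2$. Thus $\mathrm{KL}(\bar\nu\|P)\le\chi^2(\bar\nu\|P)=c^2/B$. A uniform input has mutual information
$$\mathrm{KL}(\nu_1\|P)-\mathrm{KL}(\bar\nu\|P)\ge I/2-c^2/B.$$
Fix $B=B(\tau)$ so that this exceeds $I/3$.

For large $N$, there is then a code of length $K_1\doteq\lceil3\log N/I\rceil$ with maximal error at most $\varepsilon/2$, whose messages are the elements of the support of $\varphi$. Use the coins at steps $u(N+B)+1,\dots,u(N+B)+B$ as output number $u$, for $0\le u<K_1$. By time $T_1\doteq K_1(N+B)$, the decoder has produced a length $\hat m$ in the support of $\varphi$.

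**Step 2: Testing that length.** Fix $K_2=K_2(\tau,\varepsilon)$ so that the threshold $K_2(p_0+p_1)/2$ is reached by $\mathrm{Bin}(K_2,p_1)$ with probability at least $1-\varepsilon/2$, and by $\mathrm{Bin}(K_2,p_0)$ with probability at most $\varepsilon$.

Run $K_2$ consecutive trials for $\hat m$, starting with $j=\lceil T_1/(4\hat m)\rceil$. Let $f\doteq\varphi(\hat m)$ if the number of successes reaches the threshold, and $f\doteq0$ otherwise. The trials end by
$$T\doteq T_1+4N(K_2+1)=(3+o(1))N\log N/I.$$
The state only needs the time, the $BK_1$ naming coins, the success count and one flag for the current trial. This gives at most $N^{C(\tau)}$ states.

**Step 3: Evaluating.** Suppose $\varphi(n)>0$. Make fair the coins selected by the codeword for $n$, and the coins in the $K_2$ trials for $n$. The selected naming coins are more than $N$ steps apart, and the trials begin at a multiple of $n$ after all of them. So Lemma 2(a) applies. Under this law, $\hat m=n$ and the test passes with probability at least $1-\varepsilon$. Hence $\mathcal E_n(f)\ge\varphi(n)-\varepsilon$, which also holds trivially when $\varphi(n)=0$.

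Now take any $n$ and any $\nu\in\mathcal N_n$, and condition on $\mathcal F_{T_1}$. If $n\mid\hat m$, then $f\le\varphi(\hat m)\le\varphi(n)$. Otherwise the test passes with probability at most $\varepsilon$, by Lemma 2(b). Hence $\mathcal E_n(f)\le\varphi(n)+\varepsilon$.

The claims follow from (1) and $\gamma^T\ge1-T/H$. ∎

### A.4 The number of reversals

Conditional means are orthogonal projections. The next lemma records how much of this geometry conditional expectiles retain.

**Lemma 3 (Approximate Orthogonality).** For bounded $X$ and $\xi$:

- (a) $\|\mathsf e_t(X+\xi)-\mathsf e_tX-\mathbb E_t\xi\|\le c\,\|\xi-\mathbb E_t\xi\|$.
- (b) If $t\le t'$ and $\sigma=\mathsf e_{t'}X-\mathsf e_tX$, then $\|\mathbb E_t\sigma\|\le c\,\|\sigma\|$.
- (c) If $t_0\le\dots\le t_b$, then $\sum_{i<b}\|\mathsf e_{t_{i+1}}X-\mathsf e_{t_i}X\|^2\le\kappa\,\|\mathsf e_{t_b}X-\mathsf e_{t_0}X\|^2$.

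*Proof.* (a) The difference $\mathsf e_t(X+\xi)-\mathsf e_tX$ lies between $\mathbb E_t[w\xi]$ and $\mathbb E_t[w'\xi]$, where $w$ and $w'$ are the dual maximizers for $X$ and $X+\xi$. For either weight,
$$\mathbb E_t[w\xi]-\mathbb E_t\xi=\mathbb E_t[(w-1)(\xi-\mathbb E_t\xi)].$$
Apply the conditional Cauchy–Schwarz inequality and Property 4.

(b) The slopes of $\psi$ lie in $[1-\theta,1+\theta]$. The first-order condition at $t'$ therefore gives $\mathbb E_{t'}\psi(X-\mathsf e_tX)=\alpha\sigma$ for a random variable $\alpha$ with $|\alpha-1|\le\theta$. The first-order condition at $t$ gives $\mathbb E_t[\alpha\sigma]=0$. Thus $|\mathbb E_t\sigma|\le\theta\,\mathbb E_t|\sigma|$, and $\theta\le c$.

(c) Let $\Lambda(t)\doteq\mathbb E\ell_\tau(X-\mathsf e_tX)$, and take $\sigma$ as in (b). Expand $\ell_\tau(X-\mathsf e_tX)$ around $X-\mathsf e_{t'}X$. The linear term $\sigma\,\psi(X-\mathsf e_{t'}X)$ has mean zero, and the remainder lies between $(1-\tau)\sigma^2$ and $\tau\sigma^2$. So
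$$(1-\tau)\|\sigma\|^2\le\Lambda(t)-\Lambda(t')\le\tau\|\sigma\|^2.$$
Sum the left inequality over consecutive times, and apply the right one to $(t_0,t_b)$. ∎

**Lemma 4 (Variation Inequality).** Let $Y\in[0,1]$ be $\mathcal F_T$-measurable. Let $x_0\le\dots\le x_M$ and $K$ be positive integers with $Kx_0\ge T$ and $K(x_M-x_0)\le x_0$. Then, for an absolute constant $C_0$,
$$\sum_{i<M}\big(\mathcal E_{x_{i+1}}(Y)-\mathcal E_{x_i}(Y)\big)^2\le\sqrt M\,K\exp(C_0IK).$$

*Proof.* We define an energy that controls the difference between two lengths. We then show that splitting an interval of lengths into $b$ parts multiplies the total energy by at most $\sqrt b$. The exponential weights are borrowed from stability estimates for backward stochastic differential equations (El Karoui et al., 1997). Set
$$b\doteq\lceil16\kappa^2\rceil,\qquad A\doteq82b,\qquad\lambda\doteq1+Ac^2.$$

All lengths below lie in $[x_0,x_M]$. Any two of them, $x\le y$, have interlacing grids:
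$$kx\le ky\le(k+1)x\qquad(0\le k\le K).\tag{2}$$
Let $X_x^K\doteq Y$ and $X_x^k\doteq\mathsf e_{kx}X_x^{k+1}$, so that $X_x^0=\mathcal E_x(Y)$. For $x\le y$ and $0\le k<K$, define
$$\sigma^k_{xy}\doteq\mathsf e_{ky}X_x^{k+1}-\mathsf e_{kx}X_x^{k+1},\qquad \rho^k_{xy}\doteq\mathsf e_{ky}X_y^{k+1}-\mathsf e_{ky}X_x^{k+1},$$
and set $\sigma^K_{xy}=\rho^K_{xy}=0$. The first term moves one bootstrap time, and the second changes the continuation value. Then
$$X_y^k-X_x^k=\rho^k_{xy}+\sigma^k_{xy},\qquad \rho^0_{xy}=\mathcal E_y(Y)-\mathcal E_x(Y).$$
Finally, let
$$z^{k+1}_{xy}\doteq\rho^{k+1}_{xy}-\mathbb E_{ky}\rho^{k+1}_{xy},\qquad\Phi(x,y)\doteq\sum_{k<K}\lambda^k\|\sigma^k_{xy}\|^2.$$
Lemma 3(b) and the tower property give
$$\|\mathbb E_t\sigma^{k+1}_{xy}\|\le c\,\|\sigma^{k+1}_{xy}\|\qquad\text{whenever }t\le(k+1)x.\tag{3}$$

**Step 1: The energy controls the values.** Fix $x\le y$ and drop the subscripts. Apply Lemma 3(a) at time $ky$ with $\xi=\rho^{k+1}+\sigma^{k+1}$. By (2) and (3),
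$$\|\rho^k\|\le\|\mathbb E_{ky}\rho^{k+1}\|+c\big(\|z^{k+1}\|+2\|\sigma^{k+1}\|\big).$$
We have $(p+cq)^2\le\lambda(p^2+q^2/A)$ by Cauchy–Schwarz, and $\|\mathbb E_{ky}\rho^{k+1}\|^2=\|\rho^{k+1}\|^2-\|z^{k+1}\|^2$. Since $A\ge4$,
$$\|\rho^k\|^2\le\lambda\Big(\|\rho^{k+1}\|^2-\tfrac12\|z^{k+1}\|^2+\tfrac8A\|\sigma^{k+1}\|^2\Big).$$
Multiply by $\lambda^k$ and sum over $k<K$. The $\rho$ terms telescope, leaving
$$\big(\mathcal E_y(Y)-\mathcal E_x(Y)\big)^2+\frac12\sum_{k=1}^K\lambda^k\|z^k\|^2\le\frac8A\,\Phi(x,y).\tag{4}$$

**Step 2: Splitting an interval.** For lengths $x=y_0\le y_1\le\dots\le y_b$, we claim
$$\sum_{i<b}\Phi(y_i,y_{i+1})\le\sqrt b\;\Phi(x,y_b).\tag{5}$$
First hold the continuation value fixed at that of $x$, by setting
$$u_i^k\doteq\mathsf e_{ky_{i+1}}X_x^{k+1}-\mathsf e_{ky_i}X_x^{k+1}.$$
Lemma 3(c), applied for each $k$, gives both
$$\sum_{i<b}\sum_{k<K}\lambda^k\|u_i^k\|^2\le\kappa\,\Phi(x,y_b)\qquad\text{and}\qquad\Phi(x,y_i)\le\kappa\,\Phi(x,y_b).\tag{6}$$

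Next we bound the error of this replacement. Fix $i$ and $k$. Let $t=ky_i$ and $t'=ky_{i+1}$, and write $\rho,\sigma,z$ for the variables of the pair $(x,y_i)$ at index $k+1$. Then $X_{y_i}^{k+1}=X_x^{k+1}+\xi$ with $\xi=\rho+\sigma$. Apply Lemma 3(a) at $t$ and at $t'$. Since $\|\xi-\mathbb E_{t'}\xi\|\le\|\xi-\mathbb E_t\xi\|\le\|z\|+\|\sigma\|$,
$$\|\sigma^k_{y_iy_{i+1}}-u_i^k\|\le\|(\mathbb E_{t'}-\mathbb E_t)\xi\|+2c\big(\|z\|+\|\sigma\|\big).$$
Here $(\mathbb E_{t'}-\mathbb E_t)\rho=\mathbb E_{t'}z$. Also $\|(\mathbb E_{t'}-\mathbb E_t)\sigma\|\le\|\mathbb E_{t'}\sigma\|\le c\|\sigma\|$, by (2) and (3). Using $(1+2c)^2\le2\lambda$ and $c^2\le\lambda/A$, we obtain
$$\|\sigma^k_{y_iy_{i+1}}-u_i^k\|^2\le\big((1+2c)\|z\|+3c\|\sigma\|\big)^2\le\lambda\Big(4\|z\|^2+\tfrac{18}A\|\sigma\|^2\Big).$$
Sum with weights $\lambda^k$, and use (4) and (6):
$$\sum_{k<K}\lambda^k\|\sigma^k_{y_iy_{i+1}}-u_i^k\|^2\le\frac{64+18}{A}\,\Phi(x,y_i)\le\frac\kappa b\,\Phi(x,y_b).$$
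Now sum over $i$, using $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$ and (6). The left side of (5) is at most $4\kappa\,\Phi(x,y_b)$, and $4\kappa\le\sqrt b$.

**Step 3: Iterating over scales.** Repeat $x_M$ until the sequence has $b^L$ increments, where $M\le b^L\le bM$. Apply (5) at each of the $L$ scales. Since $|\sigma^k_{xy}|\le1$,
$$\sum_{i<M}\Phi(x_i,x_{i+1})\le b^{L/2}\,\Phi(x_0,x_M)\le\sqrt{bM}\,K\lambda^K.$$
By (4) and $8\sqrt b\le A$, the sum in the lemma is at most $\sqrt M\,K\lambda^K$.

Finally, $b\le17\kappa^2$ and $\kappa\le4(1+c^2)$, so $A\le C_1(1+c^2)^2$ with $C_1=82\cdot272$. Hence
$$\lambda\le(1+C_1c^2)(1+c^2)^2\le(1+c^2)^{C_1+2}=\exp\big((C_1+2)I\big).$$
Take $C_0=C_1+2$. ∎

**Theorem 4.** There is an absolute constant $C$ such that, for all $\tau\in(1/2,1)$, $\delta\in(0,1)$ and $H\ge H_0(\tau,\delta)$,
$$\frac1{40}\,I\log\frac1\delta\cdot\frac H{\log H}\ \le\ \mathrm{Rev}_\delta\ \le\ C\,I\log\frac1\delta\cdot\frac H{\log H}.$$
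The lower bound is attained by deterministic two-action MDPs whose size is polynomial in $H$ for fixed $\tau$ and $\delta$.

*Proof.* **Step 1: Lower bound.** Let $N\doteq\lfloor I\log(1/\delta)H/(9\log H)\rfloor$. For $n\le N$, set $\varphi(n)=1$ if $n\le N/2$ or $n$ is even, and $\varphi(n)=0$ otherwise. This profile is admissible, because every proper divisor of an integer up to $N$ is at most $N/2$. It rises from 0 to 1 at least $N/4-1$ times.

Apply Theorem 3 with $\varepsilon=(1-\sqrt\delta)/2$. Then $T\le(4/9+o(1))H\log(1/\delta)$, so $\gamma^T\ge\sqrt\delta$ for large $H$. Each rise of $\varphi$ gives a rise of the values of at least $\gamma^T(1-2\varepsilon)\ge\delta$.

**Step 2: Upper bound.** Take any MDP and pairs $(n_i,m_i)$ as in the definition of $\mathrm{Rev}_\delta$. Set
$$T\doteq\lceil2H\log(1/\delta)\rceil,\qquad\eta\doteq\delta-\delta^2,\qquad K\doteq\Big\lfloor\frac{\log H}{4C_0I}\Big\rfloor,\qquad N\doteq T/K.$$
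Since $\gamma^T\le\delta^2$, Lemma 1(c) gives $\mathcal E_{m_i}(Y_T)-\mathcal E_{n_i}(Y_T)\ge\eta$. The quantity $\mathcal E_n(Y_T)$ is constant for $n\ge T$, so every $n_i$ is less than $T$.

At most $N$ pairs have $n_i<N$. Cover $[N,T]$ by the $K^2$ windows
$$\big[N(1+j/K),\ N(1+(j+1)/K)\big),\qquad0\le j<K^2.$$
For each window, at most one pair starts inside it and ends outside it. Suppose $J$ pairs lie inside one window. Their endpoints satisfy the hypotheses of Lemma 4, so $J\eta^2\le\sqrt{2J}\,KH^{1/4}$. That is, $J\le2K^2\sqrt H/\eta^4$. In total,
$$\mathrm{Rev}_\delta\le N+K^2+\frac{2K^4\sqrt H}{\eta^4}=(8C_0+o(1))\,I\log\frac1\delta\cdot\frac H{\log H}.\qquad∎$$

**Corollary 1.** Let $N\ge N_1(\tau)$. If every admissible profile on $\{1,\dots,N\}$ can be realized within $1/4$ at horizon $H$, then $H\ge c_1N\log N/I$ for an absolute constant $c_1>0$.

*Proof.* The profile in Step 1 above gives $\mathrm{Rev}_{1/2}\ge N/4-1$. The bound $n_i<T$ in Step 2 holds for every $H$ and gives $\mathrm{Rev}_{1/2}\le\lceil2H\log2\rceil$. So for large $N$, we have $H\ge H_0(\tau,1/2)$ and $\log H\ge\frac12\log N$. Now apply the upper bound of Theorem 4. ∎

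### A.5 Geometric jumps and greedification

For real $x\ge1$, let $J_x$ be geometric on $\{1,2,\dots\}$ with mean $x$, independent of the trajectory. Define
$$(\mathcal T_xV)(s)\doteq e_\tau\big(G_s^{(J_x)}(V)\big),$$
where the expectile is over both the length and the trajectory. By Property 2, $\mathcal T_x$ is a monotone $\gamma$-contraction in the supremum norm. Let $U_x$ be its fixed point.

**Proposition 1.** In every MDP, $1\le x\le y$ implies $U_x\ge U_y$.

*Proof.* Write $J_y$ as a sum of $L$ independent copies of $J_x$, where $L$ is an independent geometric variable with mean $y/x$. Let $0=t_0<t_1<\cdots$ be the partial sums of the copies. Let $D_i$ be the temporal-difference error of $U_x$ on the jump from $t_{i-1}$ to $t_i$. Telescoping gives
$$G_s^{(J_y)}(U_x)-U_x(s)=\sum_{i=1}^L\gamma^{t_{i-1}}D_i.$$
By the fixed-point equation, $\psi(D_i)$ has mean zero given the history up to $t_{i-1}$. The function $\psi$ is subadditive and positively homogeneous, so
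$$\mathbb E\psi\big(G_s^{(J_y)}(U_x)-U_x(s)\big)\le\sum_{i\ge1}\Pr(L\ge i)\,\mathbb E\big[\gamma^{t_{i-1}}\psi(D_i)\big]=0.$$
Thus $\mathcal T_yU_x\le U_x$. Iterating $\mathcal T_y$ gives $U_y\le U_x$. ∎

**Corollary 2.** Let $\varepsilon\in(0,1/4)$, $N\ge N_0(\tau,\varepsilon)$ and $H\ge4N\log N/(\varepsilon I)$. Let $\mathcal D\subseteq\{1,\dots,N\}$ be nonempty and closed under taking divisors. There are a deterministic two-action MDP and a policy $\pi$ such that, from the start state:

- for $n\in\mathcal D$, every policy greedy in $Q^{(n)}$ is optimal, with normalized return at least $\gamma(1-\varepsilon)$;
- for $n\notin\mathcal D$, every policy greedy in $Q^{(n)}$ has normalized return $2\gamma\varepsilon$.

*Proof.* In a deterministic MDP with reward $r(s,a)$ and successor $s'$, substitution into the Bellman equation shows that $Q^{(n)}(s,a)=r(s,a)+\gamma V^{(n)}(s')$.

Apply Theorem 3 to the indicator of $\mathcal D$. Add a start state with two actions of reward zero. One enters the constructed MDP, and the other enters an absorbing state that pays $2\varepsilon$ per step. The constructed MDP has normalized value at least $1-2\varepsilon>2\varepsilon$ for $n\in\mathcal D$, and at most $\varepsilon$ otherwise. A greedy policy therefore enters it exactly when $n\in\mathcal D$.

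Inside it, any naming actions give $\hat m\in\mathcal D$, after which $f=1$ is reachable and $f$ is nondecreasing in the remaining coins. The laws in Lemma 1(a) have full support, so $\mathcal E_n$ is strictly monotone. After naming, action 0 is therefore greedy only when both actions leave the same payoff function of the remaining coins. Hence $f=1$ stays reachable and is reached. The resulting normalized return $\gamma^{T+1}\ge\gamma(1-\varepsilon)$ is the largest available. ∎
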